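# Phantom optima in low-rank reconstructions of valve-point power dispatch

Claude

*Autonomous unpublished manuscript*

**Low-rank learning assists evolutionary search by rebuilding a fitness landscape from random rows and columns and starting the population at the minimum of the reconstruction. Does this minimum approach the true optimum as the sample grows? Here we show that it does not for three-unit power dispatch with valve-point costs, when the balance constraint eliminates one unit and the other two outputs each range over more than one ripple period. We assume uniform sampling, an exact untruncated pseudo-inverse, and a continuous or sufficiently fine search grid. With $s$ columns and proportionally many rows, the reconstruction develops a false minimum of depth $s^{\theta+o(1)}$, although the landscape is within $O(1/s)$ of rank $s$. The exponent solves an explicit transcendental equation and is positive for every fixed oversampling ratio. For equally many rows and columns and ranges of whole periods, $\theta=0.2695\ldots$. The probability that a shrinking search region around this minimum contains a global optimum tends to zero. Truncating the pseudo-inverse restores convergence for every Lipschitz landscape in two variables.**

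The EVOLER method of Li et al. [1] evaluates a landscape on a few random rows and columns, completes it using the pseudo-inverse of their intersection, and releases a particle swarm in a small attention subspace around the reconstructed minimum. Its success estimate contains the factor $(2/\pi)\arctan(\Delta f/\Delta E(s))$, where $\Delta f$ is the gap between the two best local optima and $\Delta E(s)$ measures the singular values beyond the $s$th. This suggests that more samples make the attention subspace reliable whenever the singular values decay. One of the method's two main applications is economic dispatch with valve-point costs [2].

Existing theory does not decide whether this expectation is right. Relative-error guarantees for column–row (CUR) approximation use sampling probabilities computed from the matrix [3,4]. For uniform sampling, Chiu and Demanet [5] proved spectral-norm bounds with a truncated pseudo-inverse and showed numerically that the error can blow up without truncation. Park and Nakatsukasa [6] showed that independently chosen rows and columns can fail, and recommended oversampling in proportion to the rank. To our knowledge, neither a sharp divergence rate nor the behaviour of the reconstructed minimizer has been determined for a fixed landscape under uniform sampling.

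In this article we determine both for three-unit dispatch. Rare stretches in which sampled rows and columns alternate multiply a small local error by a long product of spacing ratios. The largest product creates a well far deeper than any feature of the true landscape. We call it a phantom optimum.

Two ingredients have precedents. Spikes caused by single spacing ratios occur in noisy interpolation by ReLU networks [7], and moment equations govern the tails of random products in Kesten's theory [8]. Here the data are noiseless, and the products arise inside the pseudo-inverse.

## Low-rank learning of a dispatch landscape

### The landscape

Unit $j$ has cost

$$f_j(P)=a_j+b_jP+c_jP^2+|d_j\sin(e_j(P_j^{\min}-P))|.$$

We assume $c_1,c_2,c_3,d_3,e_3>0$. As a function of three free outputs, the total cost has exactly low rank, in agreement with ref. 1. We impose power balance by setting $P_3=P^{\rm total}-P_1-P_2$. Put $x=e_3P_1$ and $y=e_3(P^{\rm total}-P_3^{\min}-P_2)$. After division by $d_3$, the cost is

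$$F(x,y)=K(x,y)+\varphi(x)+\psi(y)+\gamma xy,\qquad K(x,y)=|\sin(x-y)|.\tag{1}$$

It has creases along the *valve lines* $x-y\in\pi\mathbb Z$. We search a closed rectangle $I\times J$ under the following assumption.

**Assumption A.** The intervals $I,J$ are longer than $\pi$, the functions $\varphi,\psi$ are Lipschitz, and $\gamma\ne0$. Neither $\varphi(x+\pi)-\varphi(x)$ nor $\psi(y+\pi)-\psi(y)$ is constant on its domain.

For dispatch costs, only the condition on the lengths is a restriction. Indeed, $\gamma=-2c_3/(d_3e_3^2)$, and each difference is a non-constant linear function plus a piecewise sinusoid.

The Fourier coefficients of $|\sin|$ decay quadratically. Hence $F$ is uniformly within $O(1/s)$ of a function of rank at most $s$.

### The reconstruction

Fix an oversampling ratio $\omega>0$; EVOLER uses $\omega=1$. Draw $m=\lceil\omega s\rceil$ rows $x_i\in I$ and $s$ columns $y_j\in J$, independently and uniformly. With $\mathbf S=(F(x_i,y_j))$, the reconstruction is

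$$\hat F(x,y)=\sum_{j,i}F(x,y_j)\,(\mathbf S^\dagger)_{ji}\,F(x_i,y).\tag{2}$$

The attention subspace is a ball of radius $\delta$ around a minimizer $(\hat x,\hat y)$ of $\hat F$.

Fold the sample onto the circle $\mathbb T=\mathbb R/\pi\mathbb Z$. The limiting densities of rows and columns, divided by $s$, are

$$\mu_X(t)=\frac{\omega\,\#\{x\in I:x\equiv t\}}{|I|},\qquad \mu_Y(t)=\frac{\#\{y\in J:y\equiv t\}}{|J|}.$$

Ignoring endpoints, the circle splits into at most four maximal arcs on which both are constant. We call these *pieces*. Define

$$\nu=\max_{\text{pieces}}\frac{\mu_X\mu_Y}{(\mu_X+\mu_Y)^2}\in(0,\tfrac14].$$

Define $\kappa\in(0,1)$ and $\theta$ by

$$\sin(\pi\kappa)=\nu\pi\kappa,\qquad \theta=\frac1\kappa-1.\tag{3}$$

The root is unique, and always $\kappa>0.78$ and $0<\theta<0.27$.

## Results

All limits are as $s\to\infty$. "With high probability" means with probability tending to one, and random $o(1)$ terms tend to zero in probability.

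### Depth of the phantom optimum

**Theorem 1.** Under Assumption A, for every fixed $\omega>0$,

$$\min_{I\times J}\hat F=-s^{\theta+o(1)},\qquad \max_{I\times J}|\hat F-F|=s^{\theta+o(1)}.$$

Moreover, the smallest non-zero singular value of the matrix $(|\sin(x_i-y_j)|)$ is $s^{-2-\theta+o(1)}$.

The exponent does not depend on $\varphi$, $\psi$ or $\gamma$. If $|I|$ and $|J|$ are multiples of $\pi$, then $\nu=\omega/(1+\omega)^2$, which gives the following values.

| Rows per column, $\omega$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Exponent $\theta$ | 0.270 | 0.236 | 0.165 | 0.083 |

Proportional oversampling therefore slows the divergence but never removes it.

### Position of the attention subspace

**Theorem 2.** Under Assumption A, with high probability $(\hat x,\hat y)$ is within $O(s^{-1}\log^2s)$ of a valve line. Every subsequential limit law of $\hat x\bmod\pi$ is a mixture of the uniform laws on the pieces. In particular, if $|I|$ and $|J|$ are multiples of $\pi$, then $\hat x\bmod\pi$ converges in law to the uniform distribution on $\mathbb T$. For dispatch costs,

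$$\lim_{\delta\to0}\ \limsup_{s\to\infty}\ \Pr\{\text{the attention subspace contains a global minimizer of }F\}=0.$$

For ranges of whole periods, the limiting position modulo the period thus carries no information about the costs.

Theorems 1 and 2 also hold when rows and columns are drawn without replacement from a uniform $M\times N$ grid with $M,N\ge s^{20}$, and extrema are taken over that grid. We have not optimized this power.

### Recovery by truncation

The thresholding used in ref. 5 removes the phantom. We record an elementary entrywise bound.

**Proposition 3.** Let $F$ be any Lipschitz function on a rectangle, sampled as above. In equation (2), discard the singular values of $\mathbf S$ below $\tau=s^{-1/2}\log s$. With high probability, the reconstruction is uniformly within $O(\tau)$ of $F$. Each of its minimizers then has true cost at most $\min F+O(\tau)$.

## Discussion

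Approximate low rank does not by itself justify searching near the reconstructed minimum. Mean-square accuracy does not exclude phantoms either. For the ripple $K$ alone, Lemmas 1–3 below give a root-mean-square error of at most $s^{\theta-1/2+o(1)}$, which tends to zero, while the reconstructed minimum tends to $-\infty$.

The theorems are asymptotic and concern the first stage of EVOLER under uniform sampling. They do not contradict the experiments in ref. 1, which use small samples and coarse grids, or the guarantees for data-dependent sampling [3,4]. A swarm might also recover by leaving the attention subspace. We have not treated more than three units or oversampling ratios that grow with $s$.

## Methods

### Conventions and the Poisson model

The symbols $\lesssim$ and $O$ hide constants depending on $F,I,J,\omega$ and other fixed parameters. The symbol $\tilde O$ also hides powers of $\log s$. An event is *negligible* if its probability decays faster than every power of $s$. Unmarked vector norms are Euclidean. Put $w=s^{-1}\log^2s$.

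Label the folded rows X and the folded columns Y. They are almost surely distinct. We call the Y points *knots*, and write XX or YY for adjacent points with equal labels.

In the *Poisson model*, the numbers of rows and columns are independent Poisson variables with means $\omega s$ and $s$. We use the following *transfer rule*: an event determined by the sample over at most half of $\mathbb T$ has probability at most a constant times its Poisson probability. Indeed, the original model is the Poisson model conditioned on two totals. Each total takes its required value with probability $\gtrsim s^{-1/2}$, and with conditional probability $\lesssim s^{-1/2}$ given the observed part.

Call a sample *regular* if every arc of length $w$ contains XX, contains YY, and has at most $\log^3s$ points. Tile the circle by arcs of length about $1/s$. In the Poisson model, each independently contains exactly XXYY with probability bounded below. Poisson tail bounds, transfer and a union bound therefore show that irregularity is negligible in both models. We assume regularity throughout.

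### Localizing the pseudo-inverse

Put $\mathbf K=(K(x_i,y_j))$, $\mathbf c(x)=(K(x,y_j))_j$ and $\mathbf r(y)=(K(x_i,y))_i$. Let

$$\hat K=\mathbf c^T\mathbf K^\dagger\mathbf r,\qquad \mathbf P=\mathbf K\mathbf K^\dagger,\qquad \mathbf Q=\mathbf K^\dagger\mathbf K.$$

A *spline* is a continuous function on $\mathbb T$ that is a sinusoid $A\sin t+B\cos t$ between consecutive knots. Splines are freely determined by their knot values. By a dimension count, they are exactly the sums $\sum_jz_jK(\cdot,y_j)$, where $z_j$ is half the jump of the derivative at $y_j$.

Suppose that $y$ lies between consecutive knots. Sinusoidal interpolation gives weights $\beta_y$ in $[0,1]$, supported on those two knots, such that $K(\cdot,y)-\sum_j\beta_{y,j}K(\cdot,y_j)$ vanishes outside their interval. Inside it, this function is $O(w)$. Applying the same argument to rows gives

$$\mathbf r(y)=\mathbf K\beta_y+\rho_y,\qquad \mathbf c(x)=\mathbf K^T\alpha_x+\sigma_x.\tag{4}$$

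The remainders are supported within $w$ of $y$ and $x$, respectively, and have $\ell^1$ norm $\tilde O(1/s)$. Define

$$Z(x,y)=\sigma_x^T\mathbf K^\dagger\rho_y.$$

A *ladder* is a sequence of consecutive sample points $t_0,\dots,t_{2k+1}$, with $k\ge0$, whose inner points $t_1,\dots,t_{2k}$ alternate in label. If $g_i$ is the gap between $t_i$ and $t_{i+1}$, its *weight* is

$$\Pi=\frac{g_1g_3\cdots g_{2k-1}}{g_0g_2\cdots g_{2k}}.$$

Reversing a ladder preserves its weight. By regularity, a ladder spans at most $3w$, so replacing its gaps by their sines changes such products by a factor $1+O(w^2)$.

**Lemma 1.**

(a) Uniformly, $\hat K=K+Z+\tilde O(1/s)$.

(b) $Z(x,y)=0$ if $x,y$ are more than $6w$ apart on $\mathbb T$. The sample within $10w$ of $x$ determines $Z(x,\cdot)$, compatibly with translations.

(c) $|Z(x,y)|=\tilde O(s^{-2}\Pi_x)$, where $\Pi_x$ is the largest ladder weight within $10w$ of $x$. Also $\|\mathbf K^\dagger\|=\tilde O(\max\Pi)$.

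*Proof.* Equation (4) gives

$$\hat K=\alpha_x^T\mathbf K\beta_y+\alpha_x^T\mathbf P\rho_y+\sigma_x^T\mathbf Q\beta_y+Z.\tag{5}$$

The first term is $K+O(w)$ and the next two are $\tilde O(1/s)$. This proves (a).

Remove the open YY gaps from the circle, and call the remaining arcs *blocks*. A spline's values at the rows of a block depend only on its knot values in that block. Thus $\mathbf P$ is block diagonal.

A spline vanishing at all rows vanishes on every knot interval containing XX. Cutting at these intervals splits it into splines that vanish at all rows and have disjoint coefficient supports. Thus $\mathbf Q$ is block diagonal for this second partition. All parts of both partitions span at most $w$.

Next we define a linear map $\mathbf G$ from data on the rows to spline coefficients by prescribing knot values.

- A knot immediately preceded or followed by XX is an *anchor*. Its value is that of the sinusoid through the data at this pair, using the preceding pair if there are two.
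- In a block without XX, the first knot is an anchor with value zero.
- Every other knot is joined to the nearest anchor in its block by knot intervals containing one row each (break ties to the left). Obtain its value by fitting sinusoids successively across these intervals.

If the data come from a spline, this recovers its knot values in every block containing XX. In the other blocks it interpolates arbitrary data. Hence $\mathbf{KGK}=\mathbf K$, and so

$$\mathbf K^\dagger=\mathbf{QGP}.\tag{6}$$

The construction is local, and $\mathbf G_{ji}=0$ if $y_j,x_i$ are more than $2w$ apart. This proves (b).

For a single unit datum, each non-zero knot value is bounded by a constant times

$$\frac{g_0+g_1}{g_0}\cdot\frac{g_3}{g_2}\cdots\frac{g_{2k-1}}{g_{2k-2}}.$$

Here the gaps belong to a ladder, read in the direction of propagation, with the datum at $t_0$ or $t_1$ and the knot at $t_{2k}$.

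The contribution of this value to a derivative is bounded by a constant times the value divided by the length of an adjacent knot interval. Those lengths are at least $g_{2k}$ and $g_{2k-2}+g_{2k-1}$. Either quotient is at most a sum of two ladder weights. Each entry of $\mathbf G$ is therefore bounded by a constant times the largest nearby weight. Each row and column has $\tilde O(1)$ non-zero entries, so equation (6) proves (c). ∎

### Bounding the ladder weights

For independent standard exponential variables $E,E'$ and $|q|<1$,

$$\Lambda(q):=\mathbb E(E/E')^q=\Gamma(1+q)\Gamma(1-q)=\frac{\pi q}{\sin\pi q}.$$

This function increases on $(0,1)$, and equation (3) says that $\nu\Lambda(\kappa)=1$.

**Lemma 2.** Fix $0<q<\kappa$. In the Poisson model, for every arc $A$ and every $t>0$,

$$\Pr\{\text{a ladder inside one piece starts in }A\text{ and has }\Pi>st\}\lesssim s|A|t^{-q}.\tag{7}$$

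In both models, for each fixed $\varepsilon>0$ and $t_*\in\mathbb T$, with high probability

$$\max\Pi\le s^{2+\theta+\varepsilon},\qquad \max_{|x-t_*|\le100w}\ \max_y|Z(x,y)|\le1.\tag{8}$$

*Proof.* On a piece, put $\mu=\mu_X+\mu_Y$. Gaps are independent exponentials of rate $\mu s$, and labels are independent of one another and of the gaps. The probability that $2k$ labels alternate is at most $2\nu^k$. Summing over starting points gives

$$\mathbb E\sum\Pi^q\lesssim s|A|\,s^q\,\Gamma(1-q)\sum_{k\ge0}(\nu\Lambda(q))^k.$$

The series converges, and Markov's inequality proves equation (7).

After magnification by $s$, the sample near an endpoint of a piece is a fixed Poisson process. Almost surely, only finitely many of its ladders cross that endpoint. Their original weights are therefore at most $s^{3/2}$ with high probability.

Taking $q$ close to $\kappa$ now proves the first bound in equation (8). Taking $|A|=O(w)$ and $t=s^{1/2}$, and applying Lemma 1(c), proves the second. Both transfer to the original model after covering the circle by finitely many short arcs. ∎

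### Constructing a deep well

For $A\subset\mathbb T$, define its *depth* by $D(A)=-\inf\{Z(x,y):x\in A,\ y\in\mathbb T\}$. Divide each piece into *cells* of length between $w/2$ and $w$.

**Lemma 3.** Both $D(\mathbb T)$ and $\max|Z|$ equal $s^{\theta+o(1)}$, and $\|\mathbf K^\dagger\|=s^{2+\theta+o(1)}$.

*Proof.* The upper bounds follow from Lemmas 1 and 2. Since $|Z|=\tilde O(s^{-2}\|\mathbf K^\dagger\|)$, it suffices to bound the depth from below.

Consider a ladder with labels $\mathrm X(\mathrm{XY})^k\mathrm Y$, where $k\ge1$. We claim that, whatever the rest of the sample,

$$(\hat K-K)(t_{2k},t_1)=2(-1)^k\,\frac{\sin g_1\sin g_3\cdots\sin g_{2k-1}}{\sin g_2\sin g_4\cdots\sin g_{2k-2}}.\tag{9}$$

Define a continuous function $\chi$, zero outside $[t_1,t_{2k+1}]$, as follows. On $[t_1,t_2]$ it equals $-2\sin(t-t_1)$. On $[t_{2i},t_{2i+2}]$, for $1\le i<k$, it is the sinusoid vanishing at $t_{2i+1}$. On the last gap it is the sinusoid vanishing at $t_{2k+1}$.

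Then $\chi$ vanishes at every row and cancels the kink of $K(\cdot,t_1)$. Thus $K(\cdot,t_1)+\chi$ is a spline interpolating $\mathbf r(t_1)$. This vector lies in the range of $\mathbf K$, so $\hat K(\cdot,t_1)$ also interpolates it. The difference of the two splines vanishes at $t_0,t_1$, hence on their knot interval, and successively at $t_2,t_4,\dots,t_{2k}$. The left side of equation (9) is therefore $\chi(t_{2k})$, which equals the right side.

Now use the Poisson model on a piece attaining $\nu$. Put $\zeta=(\log\Lambda)'(\kappa)>0$. Cramér's theorem [9], applied to independent copies of $\log(E/E')$, gives

$$\Pr\Big\{\prod_{i=1}^{k-1}\frac{g_{2i+1}}{g_{2i}}\ge e^{\zeta(k-1)}\Big\}=\Lambda(\kappa)^k e^{-\kappa\zeta k+o(k)}.$$

The required labels have probability $\nu^{k+1}$, and $g_1\ge1/s$ has probability bounded below. These three events are independent. For small $\varepsilon>0$, choose $k$ odd with $\zeta k=(1/\kappa-\varepsilon)\log s+O(1)$.

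The first $2k+2$ points after the left end of a cell satisfy all three conditions with probability $s^{-1+\kappa\varepsilon+o(1)}$. Apart from a negligible event, they fit in the cell. Equation (9) and Lemma 1(a) then give depth $\gtrsim s^{\theta-\varepsilon}$.

A fixed short arc contains $s^{1-o(1)}$ independent cells, so with high probability one succeeds. Apply the transfer rule to the event that none does. ∎

### Separating the deepest well

To locate the minimum, we must exclude near-ties that the true costs could break. Let $T$ be the first coordinate of a minimizer of $Z$. Put

$$\varepsilon=\theta/10,\qquad H=s^{\theta-\varepsilon},\qquad \Delta=s^\varepsilon.$$

**Lemma 4.** With high probability, $Z(x,y)\le\min Z+\Delta$ implies that $x$ is within $40w$ of $T$.

*Proof.* By Lemmas 2 and 3, we may assume that $D(\mathbb T)\ge2H$ and discard cells within $50w$ of an endpoint of a piece. Work in the Poisson model. For a remaining cell $\mathcal C$, write $2\mathcal C$ and $3\mathcal C$ for its concentric enlargements. Lemma 1(c) and equation (7), with $q$ close to $\kappa$, give

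$$\Pr\{D(3\mathcal C)\ge H/2\}\lesssim s^{-1+2\varepsilon}.\tag{10}$$

We claim that, uniformly in $h\ge H$,

$$\Pr\{h\le D(\mathcal C)\le D(3\mathcal C)\le h+\Delta\}\lesssim s^{-1-\theta+5\varepsilon}.\tag{11}$$

By equation (7), at a cost $O(s^{-3/2})$ we may assume that all ladders within $20w$ of $\mathcal C$ have weight at most $s^3$.

Place the centre of the cell at zero. For $1\le\lambda\le1+3s^{-\varepsilon}$, move the sample by the circle diffeomorphism $\Phi$ defined by $\tan\Phi(t)=\lambda\tan t$. A superscript $\Phi$ refers to the moved sample. Direct calculation gives

$$K(\Phi x,\Phi y)=\sqrt{\Phi'(x)\Phi'(y)}\,K(x,y).$$

Thus $\mathbf K^\Phi=\mathbf D_X\mathbf K\mathbf D_Y$, where the diagonal matrices contain the values of $\sqrt{\Phi'}$. Likewise $\rho^\Phi_{\Phi y}=\sqrt{\Phi'(y)}\,\mathbf D_X\rho_y$, and similarly for $\sigma$. In equation (6) for the moved sample, we may use $\mathbf D_Y^{-1}\mathbf G\mathbf D_X^{-1}$ in place of $\mathbf G$.

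Near the cell, $\Phi'=\lambda(1+O(w^2))$. The nearby blocks of $\mathbf P$ and $\mathbf Q$ therefore change by $O(w^2)$ in norm, because their ranges move by maps that close to a scalar. Consequently,

$$Z^\Phi(\Phi x,\Phi y)=\lambda Z(x,y)+\tilde O(w^2s^{-2}s^3)\qquad(x\in3\mathcal C).$$

The error tends to zero, and $\Phi(\mathcal C)\subset2\mathcal C\subset\Phi(3\mathcal C)$. Hence the event in equation (11) implies

$$D^\Phi(2\mathcal C)\in L_\lambda:=[\lambda h-1,\ \lambda(h+\Delta)+1].$$

The moved sample is Poisson and is again regular outside a negligible event. Near the cell, its intensities differ from the original ones by a factor $1+O(s^{-\varepsilon})$. The two local laws therefore have likelihood ratio $1+o(1)$ on configurations with $\tilde O(1)$ points. By locality, the probability in equation (11) is at most

$$2\Pr\{D(2\mathcal C)\in L_\lambda\}+O(s^{-3/2}).$$

Take $\lambda=1+3j\Delta/H$ for integers $0\le j<s^{\theta-3\varepsilon}$. The intervals $L_\lambda$ are disjoint and lie above $H/2$. Averaging over $j$ and using equation (10) proves equation (11).

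If the lemma fails, a deepest cell $\mathcal C'$ and a cell $\mathcal C$ more than $30w$ away satisfy the event in equation (11) with $h=D(\mathcal C')-\Delta$. Outside a negligible event, $D(\mathcal C')$ and the pair $D(\mathcal C),D(3\mathcal C)$ are functions of disjoint parts of the sample. By independence, each pair of cells has probability $O(s^{-2-\theta+7\varepsilon})$. Transfer this bound and sum over at most $s^2$ pairs. The total is $O(s^{-3\varepsilon})$. ∎

### Restoring the remaining cost terms

A pseudo-inverse can change greatly under a finite-rank perturbation, so the other terms in equation (1) need a separate argument.

**Lemma 5.** With high probability, $\max_{I\times J}|\hat F-Z|=\tilde O(1)$.

*Proof.* Write $F=K+\mathbf a(x)^T\mathbf b(y)$, with $\mathbf a=(1,x,\varphi)^T$ and $\mathbf b=(\psi,\gamma y,1)^T$. Let $\mathbf A,\mathbf B$ have the sampled values of these vectors as their rows, and put

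$$\mathbf U=(\mathbf I-\mathbf P)\mathbf A,\qquad \mathbf V=(\mathbf I-\mathbf Q)\mathbf B.$$

For $\mathbf u=(u_1,\mathbf u')\in\mathbb R^3$, let $\|\mathbf u\|_*=s^{-2}|u_1|+|\mathbf u'|$. We first show that, with high probability, for all $\mathbf u$,

$$|\mathbf{Uu}|_\infty=\tilde O(\|\mathbf u\|_*),\qquad |\mathbf{Uu}|\gtrsim\sqrt s\,\|\mathbf u\|_*.\tag{12}$$

The spline equal to one at all knots gives $\mathbf 1=\mathbf{Kz}+\mathbf e$, with $|\mathbf z|_1=O(1)$ and $|\mathbf e|_\infty=O(w^2)$. Since the blocks of $\mathbf P$ have size $\tilde O(1)$, the first bound follows.

For the second, consider consecutive points XXX with gaps $g_0,g_1\in[1/s,2/s]$. The vector

$$\mathbf n=s\,(\sin g_1,\,-\sin(g_0+g_1),\,\sin g_0),$$

supported on these rows, annihilates sinusoids. Hence $\mathbf n^T\mathbf U=\mathbf n^T\mathbf A$. Its norm is of order one, and the sum of its entries is of order $s^{-2}$.

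We use three kinds of triple. In the first, the unfolded rows are $x,\ x+g_0,\ x+g_0+g_1$. The Lipschitz condition gives

$$s^{-2}|u_1|\lesssim|\mathbf n^T\mathbf{Uu}|+|\mathbf u'|/s.$$

In the other two, the middle row is shifted by $\pi$, which gives

$$\big|(\pi,\ \varphi(x+\pi)-\varphi(x))\cdot\mathbf u'\big|\lesssim|\mathbf n^T\mathbf{Uu}|+s^{-2}|u_1|+|\mathbf u'|/s.$$

For these two kinds, restrict $x$ to two fixed short intervals on which the values of $\varphi(x+\pi)-\varphi(x)$ are separated. Such intervals exist by Assumption A, and the two vectors on the left are then uniformly linearly independent.

With high probability there are $\gtrsim s$ disjoint triples of each kind. To see this, tile the relevant arc by arcs of length $5/s$, apply the law of large numbers in the Poisson model, and transfer. By Bessel's inequality, for each $\mathbf u$ some triple of each kind has $|\mathbf n^T\mathbf{Uu}|\lesssim s^{-1/2}|\mathbf{Uu}|$. Combining the three inequalities and absorbing $|\mathbf u'|/s$ proves equation (12). The same argument applies to $\mathbf V$, with its third coordinate in place of the first.

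In particular, $\mathbf U$ and $\mathbf V$ have full column rank. The rank-augmenting update formula of Riedel [10] takes the form

$$\mathbf S^\dagger=(\mathbf I-\mathbf V^{\dagger T}\mathbf B^T)\mathbf K^\dagger(\mathbf I-\mathbf A\mathbf U^\dagger)+\mathbf V^{\dagger T}\mathbf U^\dagger.\tag{13}$$

To verify it, multiply the right side by $\mathbf S=\mathbf K+\mathbf{AB}^T$ on either side. The products are the orthogonal projections $\mathbf P+\mathbf{UU}^\dagger$ and $\mathbf Q+\mathbf{VV}^\dagger$, and the four Penrose identities follow.

With $\eta=\mathbf U^\dagger\mathbf r(y)$ and $\xi=\mathbf V^\dagger\mathbf c(x)$, equation (13) yields

$$\hat F=(\mathbf c-\mathbf B\xi)^T\mathbf K^\dagger(\mathbf r-\mathbf A\eta)+(\xi+\mathbf a)^T(\eta+\mathbf b).\tag{14}$$

Since $\mathbf U^T\mathbf K=0$, we have $\eta=\mathbf U^\dagger\rho_y$. Equation (12) gives

$$s\|\eta\|_*^2\lesssim|\mathbf U\eta|^2=\rho_y^T\mathbf U\eta=\tilde O(s^{-1}\|\eta\|_*).$$

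Thus $\|\eta\|_*=\tilde O(s^{-2})$, and in particular $|\eta|=\tilde O(1)$. Using $\mathbf 1=\mathbf{Kz}+\mathbf e$ again, we obtain

$$\mathbf r-\mathbf A\eta=\mathbf K(\beta_y-\eta_1\mathbf z)+\rho_y+\mathbf e_y,\qquad |\mathbf e_y|=\tilde O(s^{-3/2}),$$

where $|\beta_y-\eta_1\mathbf z|_1=\tilde O(1)$. The corresponding statements hold for $\xi$ and $\mathbf c-\mathbf B\xi$.

Expanding equation (14) as in equation (5) now gives

$$\hat F=Z+\tilde O\big(1+s^{-5/2}\|\mathbf K^\dagger\|\big).$$

Lemma 3 and $\theta<1/2$ complete the proof. ∎

### Proofs of the main results

*Theorem 1.* The rectangle covers $\mathbb T^2$ and $F$ is bounded, so the theorem follows from Lemmas 3 and 5. ∎

*Theorem 2.* By Lemmas 1, 4 and 5, with high probability every point satisfying $\hat F\le\min\hat F+1$ has both coordinates within $O(w)$ of $T$ modulo $\pi$. It remains to identify the limit laws of $T$.

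Divide a piece into any fixed number of equal arcs. Trim $10w$ from both ends of these arcs and of all other pieces. Exchanging two of the original equal arcs by translation preserves the law of the folded sample. By Lemma 1(b), outside a negligible event it exchanges their trimmed depths and preserves all the others. Each trimmed arc is therefore strictly the deepest with the same probability, up to $o(1)$.

By equation (8), $T$ is with high probability more than $100w$ from every cut point. Lemma 4 then shows that its trimmed arc is strictly the deepest. Thus $T$ falls into each of the equal arcs with the same probability, up to $o(1)$. As the subdivision is arbitrary, every limit law has no atoms and is uniform on each piece.

For dispatch costs, $P_3$ is constant along a valve line. There the cost is a quadratic in $P_1$ with leading coefficient $c_1+c_2>0$, plus two rectified sinusoids. It is analytic and non-constant on each of finitely many segments, so only finitely many global minimizers lie on valve lines. Every limit law of $(\hat x,\hat y)$ is supported on these lines and has no atoms. It therefore gives zero mass to the compact set of global minimizers. Compactness of the family of laws and the portmanteau theorem give the final assertion. ∎

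*Fine grids.* Couple grid sampling to continuous sampling by moving each point by $O(s^{-20})$. With high probability all folded gaps exceed $s^{-3}$, so the points stay distinct and keep their cyclic order.

The nullity of $\mathbf K$ is the number of blocks without XX, so its rank is unchanged. Its singular values move by $O(s^{-19})$. The moved intersection matrix $\mathbf S'$ has rank at most $\operatorname{rank}\mathbf K+3=\operatorname{rank}\mathbf S$. Equations (12) and (13) give $\|\mathbf S^\dagger\|\le s^7$, whereas $\|\mathbf S'-\mathbf S\|=O(s^{-19})$. The two ranks are therefore equal, and $\|\mathbf S'^\dagger\|\lesssim s^7$. Wedin's inequality for matrices of equal rank [11] gives

$$\|\mathbf S'^\dagger-\mathbf S^\dagger\|\le3\|\mathbf S'^\dagger\|\,\|\mathbf S^\dagger\|\,\|\mathbf S'-\mathbf S\|=O(s^{-5}).$$

Hence $\hat F(x,y)$ differs uniformly by $o(1)$ from the grid reconstruction at the nearest grid point. The preceding proofs cover all points within one of the minimum, so both theorems carry over. ∎

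*Proposition 3.* With high probability, every $x$ and $y$ are within $O(s^{-1}\log s)$ of a sampled row $x_i$ and column $y_j$. The two outer vectors in equation (2) then differ from row $i$ and column $j$ of $\mathbf S$ by vectors of norm $O(\tau)$.

Let $\mathbf S_\tau$ be the truncated matrix, and expand as in equation (5). The first term is $(\mathbf S_\tau)_{ij}=F(x,y)+O(\tau)$. The next two are $O(\tau)$, because $\mathbf S\mathbf S_\tau^\dagger$ and $\mathbf S_\tau^\dagger\mathbf S$ are orthogonal projections. The last is $O(\tau^2\|\mathbf S_\tau^\dagger\|)=O(\tau)$. ∎

## Data availability

No data or simulations were used. The tabulated values are obtained from equation (3).
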